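# Polynomial-Size DNF Can Require Doubly Exponential Weight up to Degree $\Omega(n^{1/3}\log^{2/3} n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an $n^2$-term DNF over $n$ variables which has a polynomial threshold function of degree at most $d=\Theta(n^{1/3}\log^{2/3}n)$, although every such function has weight $2^{2^{\Omega(d)}}$. This degree is optimal up to a constant factor, since at degree $O(d)$ every $n^2$-term DNF has weight $n^{O(d)}$. Large weights can persist far above the minimum degree. For each $3\le k\le n^{1/3}/16$ we give a DNF with $O(n^{4/3})$ terms and threshold degree at most $k+1$ which needs weight $2^{n^{k/3}}$ at every degree up to $n^{1/3}/16$.

## 1 Introduction

### 1.1 Weights of Polynomial Threshold Functions

An integer polynomial $p$ is a *polynomial threshold function* for a Boolean function $f$ on $\{0,1\}^n$ if $p\ge0$ exactly where $f$ is true. Its *weight* is the sum of the absolute values of its coefficients. We write $\deg_\pm(f)$ for the least possible degree, called the *threshold degree*. We write $W(f,d)$ for the least possible weight at degree at most $d$.

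If $\deg_\pm(f)\le k$ then $W(f,k)\le 2^{n^{O(k)}}$ (see [13]). Håstad [5] determined the largest weight needed for $k=1$. Podolskii did so for every constant $k$ [11], and proved doubly exponential bounds for large $k$ [11, 13].

Bounds of this kind can be fragile, since one extra unit of degree may reduce the weight exponentially [15]. The work closest to ours is Podolskii's degree-uniform bound [12]. For $k\le d\le\epsilon n^{1/5}/\log n$, he gave a function of threshold degree at most $k$ with $\log W(f,d)\ge(\delta n/d^4)^k$, where $\epsilon,\delta>0$ are constants.

### 1.2 Weights for DNF

Klivans and Servedio [6] proved that every $s$-term DNF has threshold degree $O(n^{1/3}\log s)$, nearly matching a lower bound of Minsky and Papert [8]. The coefficients in their construction grow geometrically along a decision list that may be exponentially long, so the construction gives only a doubly exponential bound on weight. They asked whether polynomial-size DNF admit degree $\tilde O(n^{1/3})$ together with weight $2^{\tilde O(n^{1/3})}$. This would let the Perceptron algorithm replace linear programming in their learner.

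Beigel [1] gave a polynomial-size DNF with $W(f,d)=2^{\Omega(n/d^2)}$. Servedio, Tan and Thaler [16] proved a bound of $2^{\Omega(\sqrt{n/d})}$, and Bun and Thaler [3] extended both bounds to read-once DNF. For constant $k$ the functions of [12] also have polynomial-size DNF. All of these bounds for DNF are of the form $2^{\mathrm{poly}(n)}$. We know of no larger bound for a polynomial-size DNF at any degree where a representation exists.

### 1.3 A New Approach: Recycling the Variables of a DNF

Beigel's proof moves from one input to the next, multiplying $|p|$ by a constant at each step. A step uses up a block of about $d^2$ variables, so the walk ends after $n/d^2$ steps. To go further one must reuse variables, as is done in [12] and, for another purpose, in [14].

We attach a counter to each of $O(d)$ blocks and let the counters decide which blocks take priority. When all blocks have been used, we clear them and advance their counters. Clearing a block might destroy the value of $|p|$ built up so far. However, interpolation shows that all but $2d$ blocks can be cleared at a cost of only $2^{O(d)}$, and walking through the cleared blocks more than repays this cost. The walk therefore continues until the counters overflow, which can take exponentially many rounds.

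The function is a small DNF because its input also contains the results of comparing the counters. Inconsistent inputs are caught by terms of length at most four.

### 1.4 Our Results

Logarithms are to base 2. The basic construction gives the following.

**Theorem 1** *For all integers $3\le k\le d\le n^{1/3}/16$ there is an explicit DNF $f$ over $n$ variables with $O(nd)$ terms such that $\deg_\pm(f)\le k+1$ and $\log W(f,d)\ge (n/(16kd))^k$.*

Taking $d=\lfloor n^{1/3}/16\rfloor$ gives $O(n^{4/3})$ terms and weight at least $2^{n^{k/3}}$. Up to the constant multiplying $k$, no function of threshold degree $k+1$ needs more. For constant $d$ the bound of [12] is slightly stronger. The new features here are a DNF size that does not grow with $k$ and a range of degrees that reaches $n^{1/3}$.

Our main result extends this range as far as possible. Put
$$\Delta=\Delta(n,s)=n^{1/3}\log^{2/3}s .$$

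**Theorem 2** *There is a constant $c>0$ such that the following holds for all large $n$. Let $s\ge n^2$, let $m=(n/\log s)^{1/3}$, and let $1\le k\le cm$ be an integer. Then some $s$-term DNF $f$ over $n$ variables has $\deg_\pm(f)\le k\log s$ and $\log W(f,c\Delta)\ge(cm)^k$.*

A companion upper bound shows that $\Delta$ is the right place to stop.

**Theorem 3** *For $s\ge n\ge2$, every $s$-term DNF over $n$ variables has a polynomial threshold function of degree $O(\Delta)$ and weight $s^{O(\Delta)}$.*

Since $\Delta=m\log s$, taking $s=n^2$ and $k=\lfloor cm\rfloor$ yields a sharp transition.

**Corollary 4** *There are constants $c,C>0$ such that for all large $n$, with $\Delta=\Delta(n,n^2)$:*

- *some $n^2$-term DNF $f$ has $\deg_\pm(f)\le c\Delta$ and $W(f,c\Delta)\ge 2^{2^{\Omega(\Delta)}}$;*
- *every $n^2$-term DNF $f$ has $W(f,C\Delta)\le n^{O(\Delta)}$.*

Thus the question of [6] has a positive answer at degree $C\Delta$. At a constant fraction of that degree, doubly exponential weights can be unavoidable, even for DNF that have representations of the smaller degree.

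## 2 Preliminaries

### 2.1 Notation and Interpolation

Polynomials on Boolean cubes are multilinear. We identify $z\in\{0,1\}^N$ with a subset of $[N]$ and write $|z|$ for its size.

If $p$ is a polynomial threshold function for $f$, then $p\le-1$ on false inputs and $|p|$ never exceeds the weight. It therefore suffices to start at a false input and find a sequence of inputs along which $|p|$ grows.

**Lemma 5** *If $q$ is a polynomial of degree at most $d$ on $\{0,1\}^N$, then $|q(z)|\ge3^{-N}|q(1^N)|$ for some $z$ with $|z|\le d$.*

**Proof:** The value $q(1^N)$ is the sum of the coefficients of the monomials $S$ with $|S|\le d$. The coefficient of $S$ is $\sum_{z\subseteq S}(-1)^{|S|-|z|}q(z)$. Hence $q(1^N)$ is a signed sum of at most $\sum_S2^{|S|}\le3^N$ values $q(z)$ with $|z|\le d$. ■

### 2.2 The Beigel Growth Step

The next lemma is one step of Beigel's walk [1]. We include the standard proof, which follows [8, 9].

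**Lemma 6** *Let $R\ge1$ and $w>(2R+1)d^2$. Let $q$ be a polynomial of degree at most $d$ on $\{0,1\}^w$ with $q(0)\ne0$ and $q(0)q(y)\le0$ for all $y\ne0$. Then $|q(y)|>R|q(0)|$ for some $y\neq0$.*

**Proof:** Scale so that $q(0)=1$, and suppose $|q|\le R$ everywhere. The average of $q$ over the points with $|y|=i$ is a univariate polynomial $Q(i)$ of degree at most $d$.

Let $M$ be the maximum of $|Q'|$ on $[0,w]$. Since $Q(0)=1$ and $Q(1)\le0$, we have $M\ge1$. Also $|Q|\le R+M/2$ on $[0,w]$. Markov's inequality gives $M\le(2d^2/w)(R+M/2)$, so $w\le(2R+1)d^2$, a contradiction. ■

## 3 DNF That Require Large Weights

In this section we prove Theorems 1 and 2. Both use the following structure.

### 3.1 Ladders

Fix integers $L,w,k\ge1$ and $b\ge2$. There are $L$ *slots*. Slot $\sigma\in[L]$ has a *key* $\kappa_\sigma\in\{0,\dots,b^k-1\}$ and a *row* $r_\sigma\in\{0,1\}^w$. Its *height* is $h_\sigma=L\kappa_\sigma+\sigma$, so the heights are distinct positive integers. The keys and rows form a *ladder* if
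$$h_\sigma<h_\tau\quad\text{implies}\quad r_\sigma\supseteq r_\tau .$$

We encode a ladder by its row bits $r_{\sigma,j}$ and two further kinds of bits.

- For $i\in[k]$ and $1\le a<b$, the bit $\kappa_{\sigma,i,a}$ says that the $i$-th least significant base-$b$ digit of $\kappa_\sigma$ is at least $a$. We also use the constants $\kappa_{\sigma,i,0}=1$ and $\kappa_{\sigma,i,b}=0$.
- For $\sigma\ne\tau$ and $i\in[k]$, the bit $g_{\sigma,\tau,i}$ says that $L(\kappa_\sigma\bmod b^i)+\sigma<L(\kappa_\tau\bmod b^i)+\tau$. We also use the constants $g_{\sigma,\tau,0}=[\sigma<\tau]$.

This takes at most $Lw+Lkb+L^2k$ variables. Call an assignment to them *valid* if the following hold for all $\sigma\neq\tau$, $i\in[k]$, $0\le a<b$ and $j\in[w]$:
$$\begin{aligned}
\kappa_{\sigma,i,a+1}&\Rightarrow\kappa_{\sigma,i,a}, &&(1)\\
\neg\kappa_{\sigma,i,a}\wedge\kappa_{\tau,i,a}&\Rightarrow g_{\sigma,\tau,i}, &&(2)\\
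\neg\kappa_{\sigma,i,a+1}\wedge\kappa_{\tau,i,a}\wedge g_{\sigma,\tau,i-1}&\Rightarrow g_{\sigma,\tau,i}, &&(3)\\
g_{\sigma,\tau,k}\wedge r_{\tau,j}&\Rightarrow r_{\sigma,j}. &&(4)
\end{aligned}$$
The encoding of any ladder is valid. Invalidity is expressed by a DNF with $O(L^2(kb+w))$ terms of length at most four.

**Lemma 7** *The keys and rows of a valid assignment form a ladder. On valid assignments, any real function of $\kappa_\sigma$ agrees with a polynomial of degree at most $k$.*

**Proof:** By (1) the digits are well defined, and the $i$-th digit of $\kappa_\sigma$ equals $a$ with indicator $\kappa_{\sigma,i,a}-\kappa_{\sigma,i,a+1}$. Taking products over $i$ proves the second claim.

We show by induction on $i$ that $g_{\sigma,\tau,i}=1$ whenever the inequality it describes is true. If the $i$-th digit of $\kappa_\sigma$ is smaller than that of $\kappa_\tau$, apply (2). Otherwise these digits are equal and the inequality holds for $i-1$, so (3) applies. Thus $h_\sigma<h_\tau$ forces $g_{\sigma,\tau,k}=1$, and (4) gives $r_\sigma\supseteq r_\tau$. ■

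We use two operations that take ladders to ladders.

**Filling.** To fill at $\sigma$ with $y\in\{0,1\}^w$, replace $r_\tau$ by $r_\tau\cup y$ for every $\tau$ with $h_\tau\le h_\sigma$. Each bit of the new encoding is a constant or some $y_j$, so it has degree at most 1 in $y$.

**Resetting.** Suppose all keys are less than $t$, where $t<b^k$. To reset a set of slots at time $t$, give each of them key $t$ and row $0$. The reset slots are then higher than all the others, and are ordered among themselves by index. Let $z_\sigma=0$ if $\sigma$ is reset and $z_\sigma=1$ otherwise. Each bit of the new encoding depends on at most two slots, so it has degree at most 2 in $z$.

### 3.2 From One Ladder to a DNF

**Proof of Theorem 1:** Take $L=4d$, $w=74d^2$ and $b=\lfloor n/(8kd)\rfloor\ge n/(16kd)$. Besides the variables of one ladder, give each slot a *trigger* $x_\sigma\in\{0,1\}^w$. Define
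$$f=\text{invalid}\ \vee\ \bigvee_{\sigma\in[L]}\bigvee_{j\in[w]}\big(x_{\sigma,j}\wedge[r_\sigma=0]\big).$$
This DNF uses at most $608d^3+4dkb\le n$ variables and has $O(d^2kb+d^4)=O(nd)$ terms. Any unused variables are fixed to 0.

*Threshold degree.* For a large number $B$, consider
$$p_0=-\tfrac12+\sum_\sigma B^{h_\sigma}\big(|x_\sigma|-(w+1)|r_\sigma|\big).$$
By Lemma 7 this agrees on valid inputs with a polynomial of degree at most $k+1$.

Fix a valid input. If all rows and triggers are zero, then $f$ is false and $p_0<0$. Otherwise let $\sigma$ be the highest slot with a nonzero row or trigger. Its summand determines the sign of $p_0$.

- If $r_\sigma=0$, then $f$ is true and the summand is at least $B^{h_\sigma}$.
- If $r_\sigma\ne0$, then all lower rows are nonzero and all higher triggers are zero. So $f$ is false, and the summand is at most $-B^{h_\sigma}$.

To handle invalid inputs, add a large multiple of the number of violated implications, which has degree at most 4. Hence $\deg_\pm(f)\le k+1$.

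*Weight.* Let $p$ be a polynomial threshold function for $f$ of degree at most $d$. A *state* is the encoding of a ladder together with values for the triggers. We claim that for every $0\le t<b^k$ some state has all keys at most $t$ and $|p|\ge2^{Lt}$.

For $t=0$, set all keys, rows and triggers to zero. This input is false, so $|p|\ge1$.

Now take such a state for $t-1$. For $z\in\{0,1\}^L$, reset at time $t$ the slots with $z_\sigma=0$ and zero their triggers. The resulting value of $p$ has degree at most $2d=L/2$ in $z$. By Lemma 5 we can reset at least $L/2$ slots while losing a factor of at most $3^L$ in $|p|$.

We treat the reset slots in increasing order. The untreated ones are always the highest slots, and have zero rows and triggers. Let $\sigma$ be the next one.

- If $f$ is currently false, set $x_\sigma=y$. Every $y\ne0$ makes $f$ true.
- If $f$ is currently true, fill at $\sigma$ with $y$. Every $y\ne0$ makes all rows of height at most $h_\sigma$ nonzero. The higher slots have zero triggers, so $f$ becomes false.

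In both cases $y=0$ leaves the state unchanged, the higher slots are unaffected, and $p$ has degree at most $d$ in $y$. Lemma 6 with $R=36$ gives a $y$ that multiplies $|p|$ by at least 36.

The round as a whole gains a factor of at least $3^{-L}36^{L/2}=2^L$, which proves the claim. Therefore $\log W(f,d)\ge L(b^k-1)\ge b^k$. ■

### 3.3 Growth in Many Ladders at Once

For Theorem 2 we use $K\approx\log s$ ladders. This multiplies the number of variables by $K$, and we want it to multiply the degree by $\Omega(K)$. O'Donnell and Servedio [10] obtained such a gain for threshold degree by composing with parities, at the price of extra circuit depth. We can use parities for the triggers, but applying them to the rows would make the DNF too large. For the rows we use a random monotone condition instead.

Let $\theta=10^{-4}$. Given a family $\mathcal F$ of subsets of $[K]$, call $z\subseteq[K]$ *safe* if every set within Hamming distance $K/16$ of $z$ lies in $\mathcal F$. Call $z$ *dead* if no such set lies in $\mathcal F$.

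**Lemma 8** *For all large $K$ there is a family $\mathcal F$, closed under taking subsets, with the following properties.*

1. *The empty set is safe and $[K]$ is dead.*
2. *Let $\xi\ge0$ and let $Q$ have degree at most $\theta K$ on $\{0,1\}^K$. If $Q\ge-\xi$ at safe points and $Q\le\xi$ at dead points, then $Q(0)\le2^K\xi$.*

**Proof:** Let $U$ and $V$ each be a list of $\lceil2^{K/50}\rceil$ independent uniform subsets of $[K]$. By Hoeffding's inequality, a given pair $u\in U$, $v\in V$ has $|v\setminus u|\le K/8$ with probability at most $e^{-K/32}$. Likewise, a given nonconstant parity $\chi_S$ has average exceeding $2^{-K/150}$ in magnitude on a given list with probability at most $2\exp(-2^{K/150}/2)$. Since $2^{1/25}<e^{1/32}$, a union bound lets us fix $U,V$ so that none of these events occurs. Put
$$\mathcal F=\{z:\ |z\setminus u|\le K/16\text{ for some }u\in U\}.$$
Subsets of members of $U$ are safe and supersets of members of $V$ are dead. This gives the first property.

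For the second, let $G=Q+\xi$, so that $G\ge0$ on $U$ and $G\le2\xi$ on $V$. Let $M$ be the largest magnitude of a Fourier coefficient of $G$. At most $2^{H(\theta)K}\le2^{K/600}$ coefficients are nonzero, where $H$ is binary entropy. Hence, for large $K$, the average of $G\chi_S$ on either list is within $M/6$ of $\hat G(S)$. Using $G\geq 0$ on $U$, we get for every $S$
$$|\hat G(S)|\le\mathbf E_U[G]+M/6\le\mathbf E_V[G]+M/2\le2\xi+M/2 .$$
So $M\le4\xi$, and $Q(0)\le G(0)\le2^{K/600}\cdot4\xi\le2^K\xi$. ■

For the rest of Section 3, fix the constants $R=27\cdot10^4$ and $\epsilon=(16R)^{-32}$, and let $w=(2/\epsilon+2)L^2$. The next lemma is a dual form of the known bound on the one-sided approximate degree of AND (see [3]).

**Lemma 9** *There are distributions $\alpha,\beta$ on $\{0,1\}^w$ with $\alpha(0)\ge1-\epsilon$ and $\beta(0)=0$ that agree on all polynomials of degree at most $L$. There is also a signed measure $\lambda$ on the nonzero points, with $\|\lambda\|_1\le3$, that agrees with evaluation at $0$ on these polynomials.*

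**Proof:** If no such $\alpha,\beta$ exist, separate the two compact convex sets of moment vectors. This gives a polynomial $q$ of degree at most $L$ with $\mathbf E_\beta q<\mathbf E_\alpha q$ whenever $\alpha(0)\ge1-\epsilon$ and $\beta(0)=0$.

Add a constant so that $\max_{y\ne0}q(y)=0$. Then $q(0)>0$, and $(1-\epsilon)q(0)+\epsilon q(y)>0$ for every $y$. Thus $-q(0)/\epsilon<q(y)\le0$ for all $y\neq 0$, contradicting Lemma 6 with ratio $1/\epsilon$.

Finally, set $\lambda(y)=(\beta(y)-\alpha(y))/\alpha(0)$ for $y\ne0$. ■

We combine these measures using the observation behind dual block composition (see [17]). Suppose two signed measures agree on polynomials of degree at most $L$, and $q(y_1,y_2,\dots)$ has degree at most $\theta KL$. Integrate each block $y_i$ against one measure or the other according to a bit $z_i$. Then

$$\text{the result is a polynomial of degree at most }\theta K\text{ in }z. \qquad (5)$$

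Indeed, the integral of a monomial is a product over blocks, and the $i$-th factor depends on $z_i$ only if the monomial has degree more than $L$ in $y_i$.

**Lemma 10** *Let $K$ and $\mathcal F$ be as in Lemma 8, and let $I\subseteq[K]$ have size at least $K-K/32$. Let $q$ have degree at most $\theta KL$ in the blocks $y_i\in\{0,1\}^w$, $i\in I$.*

*(a) Some $y$ with at least $K-K/16$ nonzero blocks has $|q(y)|\ge9^{-K}|q(0)|$.*

*(b) Suppose there is a set $J\subseteq[K]\setminus I$ such that $q(y)\ge0$ exactly when $J\cup\{i:y_i\ne0\}\in\mathcal F$. Then some $y$ has $|q(y)|\ge R^K|q(0)|$.*

**Proof:** (a) Define $Q(z)$ by setting $y_i=0$ when $z_i=1$ and integrating $y_i$ against $\lambda$ when $z_i=0$. By (5) and Lemma 5, some $z$ with $|z|\le\theta K$ has $|Q(z)|\ge3^{-K}|q(0)|$. The measure defining $Q(z)$ has norm at most $3^K$, and every point in its support has at least $|I|-\theta K\ge K-K/16$ nonzero blocks. One of these points is as required.

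(b) Let $\Gamma=\max|q|$. For $z\in\{0,1\}^K$, let $Q(z)$ be the expectation of $q$ when the blocks are independent, with $y_i\sim\alpha$ if $z_i=0$ and $y_i\sim\beta$ if $z_i=1$. By (5), $Q$ has degree at most $\theta K$.

Except with probability at most $\eta=2^K\epsilon^{K/32}$, fewer than $K/32$ of the blocks drawn from $\alpha$ are nonzero. In that case $J\cup\{i:y_i\ne0\}$ is within distance $K/16$ of $z$. Hence $Q\ge-\eta\Gamma$ at safe points and $Q\le\eta\Gamma$ at dead points, and Lemma 8 gives $Q(0)\le2^K\eta\Gamma$.

On the other hand, the empty set is safe, and when $z=0$ the point $y=0$ has probability at least $2^{-K}$. So $q(0)\ge0$ and $Q(0)\ge2^{-K}q(0)-\eta\Gamma$. Together these bounds give
$$|q(0)|\le2^K(2^K+1)\eta\Gamma\le(16\epsilon^{1/32})^K\,\Gamma=R^{-K}\Gamma .\qquad ■$$

### 3.4 A Lower Bound for the Optimal Range of Degrees

**Proof of Theorem 2:** Let $K=\lfloor(\log s)/5\rfloor$, and take $\mathcal F$ from Lemma 8. Let $L\ge k$ be a multiple of 4, to be chosen below.

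We use $K$ ladders on disjoint variables, each with parameters $L,w,k$ and $b=L$. A superscript indicates the ladder. Each slot $\sigma\in[L]$ has a single trigger $x_\sigma\in\{0,1\}^w$, and each trigger bit is the parity of $K$ new variables. Put
$$N_\sigma=\{i\in[K]:r^i_\sigma\ne0\}.$$
Say that $\sigma$ *fires* if $x_\sigma\ne0$ and $N_\sigma\in\mathcal F$. Let $f$ be true if some ladder is invalid or some slot fires.

*Size.* Since $\mathcal F$ is closed under subsets, the condition $N_\sigma\in\mathcal F$ is the OR over $z\in\mathcal F$ of the terms "$r^i_\sigma=0$ for all $i\notin z$." Each trigger bit is a DNF with $2^{K-1}$ terms. So $f$ has at most $Lw4^K+O(KL^4)$ terms. It has at most $C_1KL^3$ variables, where $C_1$ is an absolute constant.

Choose $L$ to be the largest multiple of 4 with $C_1KL^3\le n$. The hypothesis on $k$ implies $m\ge1/c$. So for small $c$ we have $L=\Theta(m)$, with implied constants independent of $c$. We may therefore fix $c$ so that
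$$k\le cm\le L/2\qquad\text{and}\qquad c\Delta=cm\log s\le\theta KL .$$
The number of terms is at most $ns^{2/5}+O(n^{4/3})\le s$ for large $n$.

*Threshold degree.* On a valid input let $\mu_i$ be the greatest height of a nonzero row in ladder $i$, or 0 if there is none. Then $i\in N_\sigma$ exactly when $h^i_\sigma\le\mu_i$. For $\nu\in\{0,\dots,Lb^k\}^K$ define
$$H_\nu=-\tfrac12+\sum_\sigma|x_\sigma|\cdot\big[\{i:h_\sigma^i\le\nu_i\}\in\mathcal F\big],\qquad 
E_\nu=\prod_{i:\,\nu_i>0}\ \sum_\sigma[h^i_\sigma=\nu_i]\cdot|r^i_\sigma| .$$
By Lemma 7, each of these agrees on valid inputs with a polynomial of degree at most $K(k+1)$.

We have $E_\mu\ge1$, while $E_\nu=0$ unless $\nu\le\mu$ coordinatewise. Also $|H_\mu|\ge1/2$, and $H_\mu>0$ exactly when $f$ is true. So for large $B$ the polynomial
$$\sum_\nu B^{\nu_1+\dots+\nu_K}E_\nu H_\nu$$
has the correct sign on valid inputs. Adding a large multiple of the number of violated implications gives $\deg_\pm(f)\le2K(k+1)\le k\log s$.

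*Weight.* Let $p$ be a polynomial threshold function for $f$ of degree at most $\theta KL$. Define a polynomial $P$ in the ladder variables and trigger bits by averaging $p$ over all assignments with the given parities.

The average of a monomial depends on a trigger bit only if the monomial contains all $K$ of that bit's variables. So $P$ has degree at most $\theta KL$ overall and at most $\theta L$ in the trigger bits. Moreover $P\ge0$ where $f$ is true, $P\le-1$ where $f$ is false, and $|P|$ is at most the weight of $p$.

A state now consists of the encodings of $K$ ladders and values for the triggers. We claim that for every $0\le t<L^k$ some state has all keys at most $t$ and $|P|\ge2^t$. For $t=0$, set all keys, rows and triggers to zero. Given a state for $t-1$, we proceed in three stages.

*Stage 1: clearing triggers.* Replace each $x_\sigma$ by $z_\sigma x_\sigma$ and apply Lemma 5 to $z\in\{0,1\}^L$. Losing a factor of at most $3^L$, we reach a state in which the set $S$ of slots with nonzero triggers has size at most $\theta L$.

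*Stage 2: resetting.* For each $\sigma\notin S$ and $i\in[K]$, let a bit $z_{\sigma,i}$ decide whether $\sigma$ is reset at time $t$ in ladder $i$. The value of $P$ has degree at most $2\theta KL$ in these bits. By Lemma 5, losing a factor of at most $3^{KL}$, we reset all but at most $2\theta KL$ of these pairs.

Let $I_\sigma$ be the set of ladders in which $\sigma$ was reset. Call $\sigma\notin S$ *fresh* if $|I_\sigma|\ge K-K/32$. At most $\theta L+64\theta L<L/2$ slots are not fresh.

*Stage 3: growth.* Split the first $L/2$ fresh slots into consecutive pairs and treat the pairs in increasing order. When we reach the pair $\sigma<\tau$, the following will hold.

- (A) Every fresh slot $\rho\ge\sigma$ has a zero row in each ladder of $I_\rho$.
- (B) Every slot with a nonzero trigger lies in $S$ or has index less than $\sigma$.

Both statements hold for the first pair. We make three moves.

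1. Fill at $\sigma$ with $y_i$ in each ladder $i\in I_\sigma$. By Lemma 10(a), at least $K-K/16$ of the $y_i$ can be made nonzero at a loss of at most $9^K$.

   Slots in $S$ have keys less than $t$. So by (B), every slot $\rho$ with a nonzero trigger is lower than $\sigma$ in all the ladders of $I_\sigma$, and now has $|N_\rho|\ge K-K/16$. Since $[K]$ is dead, no such $\rho$ fires, and further filling cannot make it fire.

2. By (B) we have $x_\tau=0$. The degree of $P$ in $x_\tau$ is at most $L$, so its current value equals its integral against $\lambda$. Hence we can make $x_\tau$ nonzero at a loss of at most 3.

3. Fill at $\tau$ with new blocks $y_i$ in the ladders $i\in I_\tau$. Only $\tau$ can fire. Its rows in these ladders were zero by (A), and move 1 did not reach them. Thus $N_\tau=J\cup\{i:y_i\ne0\}$ for a fixed $J\subseteq[K]\setminus I_\tau$. By Lemma 10(b), some $y$ multiplies $|P|$ by at least $R^K$.

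These fills do not reach any reset row of index greater than $\tau$, and the only trigger changed is $x_\tau$. So (A) and (B) hold for the next pair.

Each of the $L/4$ pairs gains a factor of at least $(R/27)^K=10^{4K}$. Stages 1 and 2 together lose at most $9^{KL}$. The round therefore gains at least $(10/9)^{KL}\ge2$, which proves the claim. We conclude that
$$\log W(f,c\Delta)\ge L^k-1\ge(L/2)^k\ge(cm)^k.\qquad ■$$

## 4 Small Weights at Degree $O(\Delta)$

We now prove Theorem 3. As in [6], short terms are handled by polynomial approximation and long terms by falsifying literals. We choose the literals with respect to a distribution. Diakonikolas, Kane and Ren [4] use a related conditioning step to learn disjunctions agnostically.

**Fact 11 ([2])** *For $0<\eta<1/2$, a conjunction of at most $t$ literals is approximated within $\eta$ at every Boolean point by a polynomial of degree $O(\sqrt{t\log(1/\eta)})$.*

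**Proof of Theorem 3:** Let $f$ take the value $1$ on true inputs and $-1$ on false inputs. Set
$$t=\lceil n^{2/3}\log^{1/3}s\rceil,\qquad r=\lfloor(2n/t)(1+2\ln s)\rfloor+1,\qquad\eta=\frac1{9ns}.$$
Let $d_0$ be the degree given by Fact 11, and let $d=d_0+r=O(\Delta)$. Let $\mathcal G$ be the set of polynomials of degree at most $d$ that are bounded by 2 in magnitude on the cube.

We claim that for every distribution $\mathcal D$ some $g\in\mathcal G$ has $|\mathbf E_{\mathcal D}[fg]|\ge\eta^r$. Suppose this fails for $\mathcal D$. We construct literals $\ell_1,\dots,\ell_r$ such that each conjunction $C_i=\neg\ell_1\wedge\dots\wedge\neg\ell_i$ has probability at least $\eta^i$. The empty conjunction $C_0$ is always true.

At step $i$, condition $\mathcal D$ on $C_{i-1}$. If $g\in\mathcal G$ has degree at most $d_0$ then $C_{i-1}g\in\mathcal G$, so $|\mathbf E[fg]|<\eta$ under the conditioned distribution. Taking $g=1$ shows that $f$ is true with probability at least $1/3$. Hence some term $T_i$ is true with probability at least $1/(3s)$.

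Call a literal of $T_i$ *unreliable* if it is false with probability at least $\eta$. If there were fewer than $t$ unreliable literals, let $g$ approximate their conjunction as in Fact 11. That conjunction differs from $T_i$ with probability at most $n\eta$, so
$$\mathbf E[fg]\ge\frac1{3s}-n\eta-\eta\ge\eta,$$
which is impossible. So we can fix a set $B_i$ of exactly $t$ unreliable literals of $T_i$. Any choice of $\ell_i\in B_i$ gives $\Pr_{\mathcal D}[C_i]\ge\eta^i$.

To choose $\ell_i$, consider the following sum over terms of $f$:
$$\Phi_i=\sum_{T:\ \ell_1,\dots,\ell_i\notin T}\exp\Big(\sum_{j\le i}|T\cap B_j|/t\Big).$$
For a uniform $\ell_i\in B_i$, each summand of $\Phi_{i-1}$ is multiplied in expectation by $(1-a)e^a\le1$, where $a=|T\cap B_i|/t$. We can therefore choose $\ell_i$ so that $\Phi_i\le\Phi_{i-1}\le s$.

The term $T_i$ is consistent with $C_{i-1}$, so it contributes to $\Phi_{i-1}$. Since $B_i\subseteq T_i$, it follows that $\sum_{j<i}|B_i\cap B_j|\le t\ln s$. Applying Cauchy–Schwarz over the $2n$ literals gives
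$$\frac{(rt)^2}{2n}\le\sum_{i,j\in[r]}|B_i\cap B_j|\le rt(1+2\ln s).$$
This contradicts the choice of $r$ and proves the claim.

The set $\mathcal G$ is compact, convex and closed under negation. By the minimax theorem, a single $g\in\mathcal G$ has $fg\ge\eta^r$ everywhere. It has at most $N=(n+1)^d$ coefficients, each of magnitude at most $2^{d+1}$ by the formula in the proof of Lemma 5.

Multiply $g$ by $N\eta^{-r}$ and round each coefficient to the nearest integer. Rounding changes each value by at most $N/2$, so no sign changes. The resulting weight is $O(2^dN^2\eta^{-r})=s^{O(\Delta)}$. ■

**Remark:** For polynomial-size DNF this weight is optimal up to logarithmic factors in the exponent. As noted in [7], Beigel's function needs weight $2^{\tilde\Omega(n^{1/3})}$ at degree $\tilde O(n^{1/3})$.

## 5 Discussion

Consider exact learning from equivalence queries by the Perceptron algorithm. The algorithm starts from zero, uses unit updates, and works over the $N\le(n+1)^d$ monomials of degree at most $d$.

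Each mistake changes the weight of its hypothesis by at most $N$. So it needs at least $W(f,d)/N$ mistakes to identify $f$, whichever counterexamples it receives. Conversely, if $\deg_\pm(f)\le d$, the Perceptron convergence theorem [8] bounds the number of mistakes by $O(N\cdot W(f,d)^2)$. Combining these bounds with Corollary 4 gives the following.

**Corollary 12** *Let $c,C,\Delta$ be as in Corollary 4. For some $n^2$-term DNF, the Perceptron algorithm over monomials of degree at most $c\Delta$ identifies the target exactly, but only after $2^{2^{\Omega(\Delta)}}$ mistakes. Over monomials of degree at most $C\Delta$, it identifies every $n^2$-term DNF after $n^{O(\Delta)}$ mistakes.*

Linear programming behaves differently. It learns any function of threshold degree $k$ in time $n^{O(k)}$ regardless of weight [6], so it benefits whenever the target has small threshold degree. By Theorem 1, the Perceptron algorithm can need $2^{n^{\Omega(k)}}$ mistakes on a DNF of threshold degree at most $k$, for any $5\le k\le n^{1/3}/16$, even when it is given all monomials of degree up to $n^{1/3}/16$. These lower bounds concern exact identification, and we make no corresponding claim for PAC learning.

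## 6 Future Work

A logarithmic gap remains in the top exponent of Corollary 4. Our lower bound is $2^{2^{\Omega(\Delta)}}$, while the general upper bound at that degree is $2^{2^{O(\Delta\log n)}}$. At degree $n^{1/3}/16$, Theorem 1 has no such gap.

Our formulas use negation to check that the ladders are valid. Can a monotone polynomial-size DNF need doubly exponential weight at a degree where it has a representation?

Finally, the resetting step relies on polynomial interpolation. We do not know whether DNF show the same transition when the low-degree monomials are replaced by an arbitrary feature set of comparable size.
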